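# No Free Sketch: A Tight Memory–Time Tradeoff for Single-Loop Hypergradient Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

Single-loop methods for stochastic bilevel optimization keep, next to the $d$ model parameters, an auxiliary state of the same size. Randomized-subspace methods compress the derivative computations but leave this state intact. We ask whether any compression, however nonlinear or history-aware, can replace it. We allow an arbitrary algorithm that watches a constant-stepsize SGD run, reads every iterate and sample Hessian in full, and carries $d/\omega$ bits between steps. Suppose that $\omega$ exceeds a fixed polynomial in the condition number $\kappa$ and the inverse stepsize. We prove that estimating the hypergradient to constant accuracy then requires $\omega^{\Omega(\log\kappa)}$ steps. For small stepsizes, a recursive bi-sketch matches this exponent up to a constant factor. Even the derivative with respect to one hyperparameter can require $d^{\Omega(\log d)}$ steps with $d^{0.99}$ bits. The lower bounds are unconditional and place no limit on computation. We also show that extending them to arbitrarily small stepsizes would separate $\mathsf L$ from $\mathsf P$.

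## 1 Introduction

Data reweighting, data-mixture learning and hyperparameter tuning all differentiate a validation loss through a trained model. They are instances of stochastic bilevel optimization (SBO):

$$\min_{x\in\mathbb R^{d_x}}\ \Phi(x):=f\big(x,Y^\star(x)\big),\qquad Y^\star(x):=\arg\min_{Y\in\mathbb R^d}g(x,Y).\tag{1}$$

Here $Y$ collects the model parameters, $g(x,\cdot)$ is strongly convex, and derivatives are available only through samples.

**Hypergradients and the auxiliary state.** Write $H=\nabla^2_{YY}g$, $J=\nabla^2_{xY}g$, $f_x=\nabla_xf$ and $f_y=\nabla_Yf$, all evaluated at $(x,Y^\star(x))$. Then

$$\nabla\Phi(x)=f_x-JZ^\star,\qquad Z^\star:=H^{-1}f_y.\tag{2}$$

SOBA and MA-SOBA (Dagréou et al., 2022; Chen et al., 2024) track $Z^\star$ while SGD trains $Y$. Their iteration counts do not depend on $d$, but they store a second vector as large as the model.

**OPR-BROS as a starting point.** BROS (Zhang et al., 2026) evaluates this recursion in random subspaces. OPR-BROS (Anonymous, 2026) sketches the two sides of each Hessian action independently, and learns part of the input sketch from past auxiliary states. Both methods shrink activations and workspaces. Both still store the whole auxiliary vector, which is half of the term $24n^2$ in their memory count for a decoder block of width $n$.

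**Limitations of the existing theory.** Three gaps stand between these results and an account of how much memory SBO needs.

**L1. The auxiliary state is never compressed.** If history reveals persistent directions, a small learned summary might replace the state altogether. The published analyses neither achieve this nor exclude it.

**L2. Moment identities describe particular estimators.** They say nothing about learned bases combined with truncation, quantization, hashing or recomputation.

**L3. The price of small memory is unquantified.** Oracle lower bounds for SBO allow unlimited storage.

**Key contributions.** We determine the tradeoff, up to a constant in the exponent, for estimating (2) alongside a running lower-level solver.

**C1. A lower bound for all algorithms.** With $d/\omega$ bits and $\omega$ large, $\omega^{\Omega(\log\kappa)}$ steps are necessary. Up to one factor of $d$, the bound also holds for a single hyperparameter. This addresses **L1** and **L2**.

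**C2. A matching upper bound.** Applying independent bi-sketches along a Savitch-type recursion gives $\omega^{O(\log\kappa)}$ steps. This addresses **L3**.

**C3. A method that turns small drift into hardness.** The proof uses only that the Hessian moves slightly during training. It gives the same bound for a fixed linear system observed under polynomially small perturbations. Some hypothesis of this kind is needed unless one proves $\mathsf L\ne\mathsf P$.

Appendix A discusses earlier work, including the closest lower bound, due to Zhao et al. (2026).

**Notation.** We write $\log$ for the base-two logarithm and $[n]=\{1,\dots,n\}$. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. The Frobenius norm is $\|\cdot\|_F$, with inner product $\langle\cdot,\cdot\rangle$. The letters $C,c_0,\kappa_0$ denote positive absolute constants.

## 2 Hypergradient Tracking with Bounded Memory

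### 2.1 The Bottleneck of Step-by-Step Compression

The natural way to shrink the auxiliary state is to sketch it after every step of the Neumann series for $H^{-1}$. An unbiased isotropic sketch that keeps a $1/\omega$ fraction of the coordinates multiplies the second moment by $\omega$. These factors compound along the series, so the cost is exponential in its length. Recomputation does much better (Section 2.3). A convincing lower bound must therefore allow algorithms that look nothing like the usual recursion.

### 2.2 Trackers

Fix $x$. The lower variable follows SGD from a warm start:

$$Y^{t+1}=Y^t-\beta V^t,\qquad \|Y^1-Y^\star(x)\|^2\le\beta.\tag{3}$$

Step $t$ reveals the tuple $\mathcal O^t=(Y^t,V^t,\hat f_x^t,\hat f_y^t,\hat H^t,\hat J^t)$. Its last five entries are samples of $\nabla_Yg$, $\nabla_xf$, $\nabla_Yf$, $\nabla_{YY}^2g$ and $\nabla^2_{xY}g$ at $(x,Y^t)$.

**Definition 2.1.** A *tracker* with $S$ bits and $T$ steps has a fixed initial state and updates

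$$s_t=\Psi_t(s_{t-1},\mathcal O^t,\mathsf r)\in\{0,1\}^S,\qquad t\in[T].$$

The maps $\Psi_t$ are arbitrary measurable functions, and $\mathsf r$ is an independent read-only random tape of unlimited length. At any step, the tracker may write coordinates of an estimate $\hat D\in\mathbb R^{d_x}$ to a write-only output. Each coordinate is written once. The tracker *succeeds* on an instance if $\|\hat D-\nabla\Phi(x)\|\le1$ with probability at least $2/3$.

The tracker is not charged for the model, the output, or any workspace used within a step. It sees whole sample matrices, so it can form any number of sketches and Hessian–vector products. Only what it carries to the next step counts, such as a compressed auxiliary state and a history basis. We call $\omega:=d/S$ the *compression ratio*.

### 2.3 Recursive Bi-Sketching

Each Neumann term is a product of sampled matrices. Split the coordinates into $W$ equal blocks. Algorithm 1 applies block $(i,i')$ of a product to a vector the size of one block. It is a randomized form of the block recursion of Savitch (1970) and Barnes et al. (1998).

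> **Algorithm 1** $\mathsf{Mul}(\mathcal F,i,i',z)$
>
> **Input:** a list $\mathcal F$ of $2^l$ factors, block indices $i,i'\in[W]$, and a vector $z$.
>
> 1. If $l=0$, spend one step and return $\hat B_{ii'}z$, where $\hat B$ is the current sample of the factor.
> 2. Otherwise split $\mathcal F$ into its left and right halves $\mathcal F_L,\mathcal F_R$, and set $a=0$.
> 3. Repeat $6W$ times: draw $i''$ uniformly from $[W]$ and add $\frac16\mathsf{Mul}\big(\mathcal F_L,i,i'',\mathsf{Mul}(\mathcal F_R,i'',i',z)\big)$ to $a$.
> 4. Return $a$.

A call takes $(12W)^l$ steps and holds $O(l+1)$ blocks at a time.

## 3 Complexity Analysis

We state the assumptions, then three interface lemmas, then the main theorem.

### 3.1 Assumptions

**Assumption 3.1 (Regularity).** The functions $f,g$ are twice continuously differentiable, and $g$ is $1$-strongly convex in $Y$. The maps $\nabla f$, $\nabla g$ and $\nabla^2g$ are $\kappa$-Lipschitz. At the given $x$, we have $\|\nabla f(x,Y)\|\le\kappa$ for all $Y$.

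**Assumption 3.2 (Oracles).** Each of the five oracles is a fixed measurable function of the query point and a random seed. Seeds are independent across oracles and i.i.d. across steps. Every oracle is unbiased at every point. The lower gradient has variance at most $1$. At the given $x$, the other four samples have norm at most $\kappa$.

Given $d,S,\kappa,\beta$, let $T^\star(d_x)$ be the least $T$ for which some tracker succeeds on every instance satisfying (3) and these assumptions.

### 3.2 Drift Streams and Their Embedding

Let $T=2^h$ with $h\ge1$. A *window* is a dyadic subinterval of $[T]$, including the singletons and $[T]$ itself. Let $U_1,\dots,U_k\in O(m)$, which we call *layers*, and let $0<\nu\le1$. For each layer $j$ and window $I$, draw an independent $m\times m$ matrix $G_{j,I}$ with i.i.d. $\mathcal N(0,1/m)$ entries. The *drift stream* is

$$A_{j,t}:=U_j+\nu\sum_{I\ni t}G_{j,I}.\tag{4}$$

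An *$S$-bit reader* updates its state as in Definition 2.1, but at step $t$ it sees only $(j_t,A_{j_t,t})$. The schedule $(j_t)$ is independent of the matrices. The reader's output $F$ is a function of its final state and its tape. Put

$$\vartheta:=27\,k\,(h+1)^{5/2}\,\nu^{-2}\sqrt{S/m}.\tag{5}$$

**Lemma 3.1 (Correlation interface).** *Let $m\ge3$, $k\ge2$ and $\vartheta\le1/2$, and let the $U_j$ be independent and Haar distributed. For every unit vector $b$ and every $S$-bit reader whose output $F\in\mathbb R^m$ satisfies $\|F\|\le1$,*

$$\big|\mathbb E\langle F,U_k\cdots U_1b\rangle\big|\le4T\vartheta^{\log k}.$$

**Lemma 3.2 (Testing interface).** *Let $m\ge4$, $k\ge3$ and $\vartheta\le1/4$. There are laws $\mathbb P_+$ and $\mathbb P_-$ for the layers, under which $U_k\cdots U_1e_1$ equals $e_1$ and $-e_1$ respectively, such that every $S$-bit reader with output $F\in\{0,1\}$ satisfies*

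$$|\mathbb E_+F-\mathbb E_-F|\le26\,m\,\nu^{-1}T\,(2\vartheta)^{\log(k-1)}.$$

The third lemma shows that an SGD run with exactly unbiased oracles can produce any sufficiently small drift.

**Lemma 3.3 (Embedding interface).** *Let $\kappa\ge\kappa_0$, $0<\beta\le\kappa^{-2}$, $k=\lfloor\kappa^{1/4}\rfloor$, $(k+1)m+h\le d$ and $d_x\le m$. Suppose that the $U_j$ are orthogonal and that*

$$\|A_{j,t}-U_j\|\le\eta:=c_0\beta^6/(\kappa h^3)\qquad\text{for all }j\in[k],\ t\in[T].$$

*Then there is an instance with $x=0$, satisfying (3) and Assumptions 3.1–3.2, with the following properties.*

1. *$\nabla\Phi(0)$ consists of the first $d_x$ coordinates of $100\,U_k\cdots U_1e_1$.*
2. *$\hat H^t$ is a fixed function of $(j_t,A_{j_t,t})$, where the $j_t$ are i.i.d. uniform on $[k]$.*
3. *The other entries of $\mathcal O^1,\dots,\mathcal O^T$ are independent of $(j_t)$, and their joint law does not depend on the matrices.*

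### 3.3 Main Guarantee

**Theorem 3.1 (Memory–time tradeoff).** *Let $\kappa\ge\kappa_0$, $0<\beta\le\kappa^{-2}$, $S\ge1$ and $\omega=d/S\ge(\kappa/\beta)^{100}$.*

*(a) For some $d_x\le d$, we have $T^\star(d_x)\ge\omega^{(\log\kappa)/30}$.*

*(b) For one hyperparameter, $T^\star(1)\ge d^{-1}\omega^{(\log\kappa)/30}$.*

*(c) If also $\beta\le\kappa^{-7}$ and $S\ge\kappa^2\log\omega$, then $T^\star(d_x)\le\omega^{4\log\kappa}$ for every $d_x\le d$.*

*Proof sketch.* Integration by parts writes the correlation in Lemma 3.1 as the total mass of a signed measure on $[T]^k$. The $j$th coordinate records when layer $j$ influenced the reader. Descend the dyadic tree, always entering the half that contains more of these $k$ times. At least $\log k$ of the discarded windows are occupied, so the product passes between different windows at least $\log k$ times. Each window has private noise, and windows communicate only through the state. Each passage therefore costs a factor of about $\sqrt{S/m}$. Lemma 3.2 follows by slowly rotating the product, and Lemma 3.3 transfers both bounds to SBO. Algorithm 1 gives (c). Appendices B and C contain the full proofs. □

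**Role of history.** The maps $\Psi_t$ are unrestricted, so the theorem covers every rule for learning a subspace from the past. In the regime of (c), no such rule improves the worst-case exponent of the history-free Algorithm 1 by more than a constant factor.

**Remark 3.1 (Scope).** The tracker observes training and does not steer $x$ or $Y$. A writable $Y$ would itself be $d$ words of workspace. The hard instance uses state-dependent gradient noise, and we do not require its oracles to be derivatives of one smooth sample loss. The constants are not optimized, and the theorem says nothing about small ratios such as $\omega=4$.

## 4 Memory and Computational Consequences

### 4.1 The Memory Needed for Polynomial Time

**Corollary 4.1.** *Let $d_x=1$, $\beta=\kappa^{-7}$ and $0<\gamma<1$, and let $d$ be large.*

1. *For every $a>0$ there is a constant $\kappa$ for which $O(d)$ bits allow $O(1)$ steps, while $d^{1-\gamma}$ bits require $d^a$ steps.*
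2. *For $\kappa=d^{\gamma/800}$ and $S=\lfloor d^{1-\gamma}\rfloor$, we have $T^\star(1)=d^{\Theta(\gamma^2\log d)}$.*
3. *For $\kappa=2^{\sqrt{\log d}}$, the memory needed for polynomially many steps is $d/2^{\Theta(\sqrt{\log d})}$.*

*Proof.* Here $(\kappa/\beta)^{100}=\kappa^{800}$. Substitute into Theorem 3.1(b) and (c). The full-memory claim in item 1 is Proposition C.1 with $W=1$. □

The bound does not depend on SGD being the source of the drift. It applies equally to a quadratic problem with slightly nonstationary data.

**Corollary 4.2 (Linear systems).** *Take $\kappa,\beta,\omega$ as in Theorem 3.1(b). Let $I\preceq H\preceq\kappa I$ be unknown, and let $a,b$ be known vectors of norm at most $\kappa$. An algorithm receives independent symmetric matrices with $\|\hat H^t\|\le\kappa$ and $\|\mathbb E\hat H^t-H\|\le\beta$. With $d/\omega$ bits, estimating $a^\top H^{-1}b$ to within $1$ with probability $2/3$ requires $d^{-1}\omega^{(\log\kappa)/30}$ samples in the worst case.*

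The hard instances for Theorem 3.1(b) have exactly this form; see Appendix B.4.

### 4.2 Why the Stepsize Appears

The hypothesis $\omega\ge(\kappa/\beta)^{100}$ prevents training from slowing to a halt. It allows $\beta=\omega^{-c}$ for a small constant $c$. Allowing every constant would settle a central problem in complexity theory.

**Proposition 4.1.** *If $\mathsf L=\mathsf P$, there is a constant $C$ such that, for large $d$, $d_x=1$, $\kappa\le d$ and $0\le\beta\le d^{-C}$, some tracker succeeds with $C\log d$ bits and $d^C$ steps.*

The proof is in Appendix D.

## 5 Conclusion

The derivative computations of a single-loop method can be sketched at a cost polynomial in the compression ratio. While the lower iterate is moving, its auxiliary state cannot. For large ratios the worst-case cost is $\omega^{\Theta(\log\kappa)}$, whatever use is made of history. Strong compression must therefore rely on structure beyond smoothness and strong convexity, or on control of the training run. The sharp constant in the exponent and the regime of small $\omega$ are not settled here.

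# Appendix

## A Related Work

**Stochastic bilevel optimization.** Stochastic Neumann estimators of (2) go back to Ghadimi and Wang (2018). Recent lower bounds (Gu et al., 2026; Pan and Yang, 2026) concern first-order oracles and do not restrict memory. For repeated low-rank compression, Liu (2026) finds the best mean-square growth rate when each step uses an independent unbiased low-rank matrix. That model excludes recomputation and nonlinear compression.

**Memory lower bounds.** Tradeoffs are known for parity learning (Raz, 2016), regression (Sharan et al., 2019), convex optimization (Marsden et al., 2022; Menart et al., 2026) and feasibility (Yu and Blanchard, 2026). They concern the benefit of storing more than one iterate's worth of information while searching for a solution. In our setting the lower solution is given, and the output can be one number.

The closest result is that of Zhao et al. (2026). They show that classical machines of size $N^{0.99}$ need superpolynomially many samples for a dynamic $N$-dimensional linear system. Their system is refreshed every $\tilde O(N)$ samples, with the target value approximately preserved, and each sample reveals one matrix entry. Their data model also has multiple time scales. In Corollary 4.2 the system is fixed, the perturbation can be polynomially small in operator norm, and each sample is a whole matrix of bounded norm. Theorem 3.1 also identifies the order of the exponent.

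**Small-space algorithms.** The recursion in Algorithm 1 is due to Savitch (1970) and Barnes et al. (1998). Chakraborty et al. (2026) give a catalytic version for matrix powering. We add only its analysis under noise and drift. Edmonds et al. (1999) proved lower bounds of the same quasi-polynomial shape for connectivity, in a restricted pebbling model. We leave the algorithm unrestricted and require it to tolerate drift.

**Sources of the techniques.** Products of orthogonal matrices are standard hard instances in quantum–classical separations (Aaronson and Ambainis, 2018). Encoding a product in a matrix inverse appears in Harrow et al. (2009). The majority descent below is modeled on the log-product decomposition of formulas (see Shpilka and Yehudayoff, 2010). Combining rectangles with moment inequalities follows Gavinsky et al. (2008). Appendix D uses the random rounding of Saks and Zhou (1999). The new ingredient is the use of the noise (4) to make a log-product decomposition available for arbitrary bounded-memory algorithms.

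## B Complete Proof of the Lower Bounds

We use one standard estimate (Davidson and Szarek, 2001). If $G$ is $m\times m$ with i.i.d. $\mathcal N(0,1/m)$ entries, then

$$\mathbb P(\|G\|>2+s)\le e^{-ms^2/2}\qquad(s\ge0).\tag{6}$$

Integrating this tail gives $(\mathbb E\|G\|^p)^{1/p}\le2+\sqrt{p/m}\le3$ for $2\le p\le m$.

### B.1 Proof of Lemma 3.1

Condition on the tape and the schedule, so that the reader is deterministic. Set

$$n:=h+1,\qquad p:=nS,\qquad\theta:=27\nu^{-2}\sqrt{p/m}.$$

Then $\vartheta=kn^2\theta\le1/2$. In particular $\theta\le1$ and $2\le p\le m$.

We first replace each layer by noise that is localized in time. Define

$$\Xi_{j,I}:=\frac{m}{(m-1)\nu}\big(G_{j,I}-U_jG_{j,I}^\top U_j\big).$$

**Lemma B.1 (Localization).** *Let $\mathcal A_j=\sigma(A_{j,1},\dots,A_{j,T})$. For every window $I$,*

$$\mathbb E[\Xi_{j,I}\mid\mathcal A_j]=\sum_{t\in I}\mathbb E[\Xi_{j,\{t\}}\mid\mathcal A_j],\qquad\mathbb E[\Xi_{j,[T]}\mid\mathcal A_j]=\mathbb E[U_j\mid\mathcal A_j].$$

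*Proof.* Drop the index $j$ and put $D=G_I-\sum_{t\in I}G_{\{t\}}$. For every time $t'$, corresponding entries of $D$ and $\sum_{I'\ni t'}G_{I'}$ have covariance $(\mathbf 1[t'\in I]-\mathbf 1[t'\in I])/m=0$. All other pairs of entries are also uncorrelated. Hence the centered Gaussian matrix $D$ is independent of $(U,A_1,\dots,A_T)$. It follows that $\mathbb E[D-UD^\top U\mid\mathcal A]=0$, which is the first identity.

For the second, let $G=G_{[T]}$. Condition on $B=U+\nu G$ and on all other noise matrices. These determine the stream. The conditional density of $U$ with respect to Haar measure is $q(U)\propto\exp(-m\|B-U\|_F^2/(2\nu^2))$.

Let $X$ be skew-symmetric. By invariance, $\int e^{sX}U\,q(e^{sX}U)\,dU$ does not depend on $s$. Differentiating at $s=0$ gives

$$\mathbb E\Big[XU+\frac m\nu\langle G,XU\rangle U\ \Big|\ B\Big]=0.$$

Multiply on the left by $X$, and sum over $X=e_ae_{a'}^\top-e_{a'}e_a^\top$ with $a<a'$. We have $\sum X^2=-(m-1)I$ and $\sum\langle G,XU\rangle X=GU^\top-UG^\top$. Therefore $(m-1)\mathbb E[U\mid B]=\frac m\nu\mathbb E[G-UG^\top U\mid B]$. The tower property completes the proof. □

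Define a signed measure on $[T]^k$ by

$$\mu(t_1,\dots,t_k):=\mathbb E\big\langle F,\ \Xi_{k,\{t_k\}}\cdots\Xi_{1,\{t_1\}}b\big\rangle.$$

The variables of different layers are independent. Given those of all other layers, $F$ is bounded and $\mathcal A_j$-measurable. We can therefore apply Lemma B.1 one layer at a time. For any windows $I_1,\dots,I_k$, this gives

$$\mu(I_1\times\dots\times I_k)=\mathbb E\langle F,M_k\cdots M_1b\rangle,\qquad M_j=\begin{cases}U_j,&I_j=[T],\\ \Xi_{j,I_j},&\text{otherwise}.\end{cases}\tag{7}$$

In particular, the correlation that we must bound is $\mu([T]^k)$.

The measure $\mu$ vanishes on tuples with a repeated entry. Indeed, if $t_j=t_{j'}=t$ with $j\ne j'$, then one of these layers, say $j$, is not read at step $t$. The centered matrix $G_{j,\{t\}}$ then has no effect on $F$, and it enters the product linearly.

Next we bound the mass of sets on which the product is forced to change windows. Let $\mathcal P$ be a partition of $[T]$ into $n$ windows. For nonempty $Q\subseteq[k-1]$, call the layers in $Q\cup(Q+1)$ *pinned*. A map $\pi$ from the pinned layers to $\mathcal P$ is *proper* if $\pi(j)\ne\pi(j+1)$ for all $j\in Q$. Put

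$$\mathcal C(Q,\pi):=\{\mathbf t\in[T]^k:\ t_j\in\pi(j)\text{ for every pinned }j\}.$$

**Lemma B.2 (Cost of changing windows).** *If $\pi$ is proper, then $|\mu(\mathcal C(Q,\pi))|\le2\theta^{|Q|+1}$.*

*Proof.* Apply (7). Condition on all the $U_j$ and on all noise except the matrices $G_{j,\pi(j)}$ of the pinned layers. The remaining matrices form independent groups $\mathbf G_I=(G_{j,I})_{j:\pi(j)=I}$, indexed by $I\in\mathcal P$. The group $\mathbf G_I$ affects only the observations made during $I$.

*Step 1: rectangles.* Let the transcript $\tau$ list the reader's states at the ends of the $n$ windows. It takes at most $2^p$ values and determines the output $F=F_\tau$. The state at the end of $I$ is a function of the state at its start and of $\mathbf G_I$. The indicator of a given transcript is therefore a product $\prod_{I\in\mathcal P}\xi_{I,\tau}(\mathbf G_I)$ of indicators, and $\mathbb P(\tau)=\prod_I\mathbb E\xi_{I,\tau}$.

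*Step 2: runs.* List the pinned layers in increasing order, and cut the list into maximal runs on which $\pi$ is constant. Each $j\in Q$ separates two runs, so the number of runs is $\varrho\ge|Q|+1$. Every pinned layer is adjacent to a pinned layer with a different window, so each run has at most two layers.

The unpinned factors in (7) are now fixed orthogonal matrices. Hence $M_k\cdots M_1=R_\varrho\cdots R_1$, where the $R_i$ are independent and $R_i$ depends only on the noise of run $i$. Each $R_i$ has the form $O_1\Xi O_0$ or $O_2\Xi'O_1\Xi O_0$, with fixed orthogonal $O_0,O_1,O_2$.

Since $m/(m-1)\le3/2$, the variable $\langle\Theta,\Xi\rangle$ is a centered Gaussian with standard deviation at most $3\|\Theta\|_F/(\nu\sqrt m)$. Its $L^p$ norm is at most $\sqrt p$ times this. By (6), also $(\mathbb E\|\Xi'\|^p)^{1/p}\le9/\nu$. Conditioning on $\Xi'$ when the run has two layers, we obtain in both cases

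$$\|\langle\Theta,R_i\rangle\|_{L^p}\le\theta\|\Theta\|_F.$$

This bound tensorizes. For distinct runs $i_1,\dots,i_s$ and any tensor $\Theta$,

$$\|\langle\Theta,R_{i_1}\otimes\dots\otimes R_{i_s}\rangle\|_{L^p}\le\theta^s\|\Theta\|_F.\tag{8}$$

To see this, write the form as $\sum_\alpha(R_{i_1})_\alpha Z_\alpha$, where $\alpha$ ranges over matrix entries, and integrate over $R_{i_1}$ first. The $L^p$ norm is at most $\theta\|(\sum_\alpha Z_\alpha^2)^{1/2}\|_{L^p}$. By the triangle inequality in $L^{p/2}$, this is at most $\theta(\sum_\alpha\|Z_\alpha\|_{L^p}^2)^{1/2}$. Induction on $s$ gives (8).

*Step 3: contraction.* Let $\varrho_I$ be the number of runs assigned to $I$, and define

$$\mathcal T_{I,\tau}:=\mathbb E\Big[\xi_{I,\tau}\bigotimes_{\text{runs }i\text{ assigned to }I}R_i\Big].$$

Duality, Hölder's inequality and (8) give $\|\mathcal T_{I,\tau}\|_F\le(\mathbb E\xi_{I,\tau})^{1-1/p}\theta^{\varrho_I}$.

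By independence, the contribution of $\tau$ to (7) is a full contraction of the tensors $\mathcal T_{I,\tau}$ with $F_\tau$ and $b$. Consecutive runs have different windows, so every summation index belongs to exactly two *different* tensors. Merge two tensors by summing over all their common indices. By Cauchy–Schwarz, the result has Frobenius norm at most the product of their norms. Every remaining index still belongs to two different tensors. Repeating this shows that the contribution of $\tau$ is at most $\mathbb P(\tau)^{1-1/p}\theta^\varrho$ in absolute value.

Finally, Hölder's inequality gives $\sum_\tau\mathbb P(\tau)^{1-1/p}\le(2^p)^{1/p}=2$. Average over the conditioning. □

The *coloring* of $\mathbf t$ under $\mathcal P$ is the word $\chi(\mathbf t)\in\mathcal P^k$ defined by $t_j\in\chi_j(\mathbf t)$. A *change* of a word $\chi$ is an index $j$ with $\chi_j\ne\chi_{j+1}$. Pinning all $k$ layers of a coloring would cost a factor $\nu^{-k}$. Inclusion–exclusion avoids this loss.

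**Lemma B.3 (Mass of a coloring).** *If $\chi\in\mathcal P^k$ has $q\ge1$ changes, then $|\mu\{\mathbf t:\chi(\mathbf t)=\chi\}|\le4\theta^{q+1}$.*

*Proof.* Let $Q_0$ be the set of changes. Every constant stretch of $\chi$ contains a layer pinned by $Q_0$. Therefore

$$\mathbf 1[\chi(\mathbf t)=\chi]=\mathbf 1_{\mathcal C(Q_0,\chi)}(\mathbf t)\prod_{j\in[k-1]\setminus Q_0}\big(1-\mathbf 1[\chi_j(\mathbf t)\ne\chi_{j+1}(\mathbf t)]\big).$$

Expand the product over subsets $Q'\subseteq[k-1]\setminus Q_0$. Up to sign, the term for $Q'$ is the indicator of a disjoint union of at most $n^{2|Q'|}$ sets $\mathcal C(Q_0\cup Q',\pi)$ with $\pi$ proper. Lemma B.2 bounds the total by

$$2\theta^{q+1}(1+n^2\theta)^k\le2e^{\vartheta}\theta^{q+1}\le4\theta^{q+1}.\qquad\square$$

*Proof of Lemma 3.1.* Given $\mathbf t\in[T]^k$, start at the window $[T]$. Repeatedly move to the half that contains more entries of $\mathbf t$, counted with multiplicity, and break ties to the left. Let $\mathcal B_t$ be the set of tuples whose descent ends at $\{t\}$ and which have exactly one entry equal to $t$. These sets are disjoint. They cover all tuples with distinct entries, so $\mu([T]^k)=\sum_t\mu(\mathcal B_t)$.

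Fix $t$. Let $\mathcal P_t$ consist of $\{t\}$ and the $h$ halves discarded on the way from $[T]$ to $\{t\}$. Membership in $\mathcal B_t$ depends only on the number of entries in each member of $\mathcal P_t$. Hence $\mathcal B_t$ is a union of coloring classes for $\mathcal P_t$.

For $\mathbf t\in\mathcal B_t$, the number of entries in the current window falls from $k$ to $1$. Each move keeps at least half of them, and the number changes only when the discarded half is occupied. At least $\log k$ discarded halves are therefore occupied, and so is $\{t\}$. Thus $\chi(\mathbf t)$ has at least $\log k$ changes.

At most $k^qn^{q+1}$ colorings have exactly $q$ changes. Lemma B.3 now gives

$$|\mu(\mathcal B_t)|\le4n\theta\sum_{q\ge\log k}(kn\theta)^q\le4\vartheta^{\log k},$$

because $n\theta\le kn\theta\le\vartheta\le1/2$. Sum over $t$. □

### B.2 Proof of Lemma 3.2

Prescribing the product makes the layers dependent. We restore independence by conditioning on the path of one vector.

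Let $X=e_2e_1^\top-e_1e_2^\top$. Draw independent Haar matrices $U_1,\dots,U_{k-1}$ and put $P=U_{k-1}\cdots U_1$. Independently, draw $O$ from Haar measure on the stabilizer of $e_1$. For $\phi\in[0,\pi]$, set

$$U_k=Oe^{\phi X}P^\top.$$

The full product $Oe^{\phi X}$ sends $e_1$ to $e_1$ at $\phi=0$ and to $-e_1$ at $\phi=\pi$. These two values of $\phi$ define $\mathbb P_+$ and $\mathbb P_-$.

Fix $\phi$. Define $a_0=e^{-\phi X}e_1$, $w=e^{-\phi X}e_2$, and $a_j=U_ja_{j-1}$ for $j<k$. Then $X=wa_0^\top-a_0w^\top$, so

$$\dot U_k=U_kPXP^\top=U_k\big(Pw\,a_{k-1}^\top-a_{k-1}(Pw)^\top\big).$$

The stream depends on $\phi$ only through $U_k+\nu G$, where $G=G_{k,[T]}$. Differentiating the Gaussian density gives

$$\frac d{d\phi}\mathbb E_\phi F=\frac m\nu\,\mathbb E_\phi\big[F\langle G,\dot U_k\rangle\big]=\frac m\nu\,\mathbb E_\phi\big[F\langle z,Pw\rangle\big],\qquad z:=(U_k^\top G-G^\top U_k)a_{k-1}.\tag{9}$$

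Note that $\mathbb E\|z\|\le2$.

Given $U_1,\dots,U_{k-1}$, the matrix $U_k$ is uniform on $\{U\in O(m):Ua_{k-1}=e_1\}$. This law depends only on $a_{k-1}$. Condition on $a_0,\dots,a_{k-1}$, on $U_k$, and on all noise of layer $k$. Then $z$ is fixed, and the $U_j$ with $j<k$ are independent and uniform subject to $U_ja_{j-1}=a_j$.

Let $E_j\in\mathbb R^{m\times(m-1)}$ have orthonormal columns spanning $a_j^\perp$, chosen as a measurable function of $a_j$. We can write

$$U_j=a_ja_{j-1}^\top+E_jU_j'E_{j-1}^\top,$$

where the $U_j'$ are independent and Haar on $O(m-1)$. Since $w\perp a_0$,

$$\langle z,Pw\rangle=\langle E_{k-1}^\top z,\ U'_{k-1}\cdots U_1'E_0^\top w\rangle.$$

Condition further on the components of each $G_{j,I}$ outside the block $E_j^\top G_{j,I}E_{j-1}$. What remains is a drift stream with $k-1$ layers, dimension $m-1$ and noise level $\nu\sqrt{(m-1)/m}$. Our reader is an $S$-bit reader of this stream, which ignores its input at the steps with $j_t=k$. The parameter (5) of the new stream is at most $(m/(m-1))^{3/2}\vartheta\le2\vartheta$.

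Apply Lemma 3.1 to the output $F\,E_{k-1}^\top z/\|z\|$, or to $0$ if $z=0$. It bounds (9) in absolute value by $8m\nu^{-1}T(2\vartheta)^{\log(k-1)}$. Integrate over $[0,\pi]$ and use $8\pi<26$. □

### B.3 Proof of Lemma 3.3

The instance has a chain that encodes the product and a small clock that is driven by gradient noise. Write $Y=(y,u,y')$, where $y=(y_0,\dots,y_k)\in(\mathbb R^m)^{k+1}$, $u\in\mathbb R^h$, and $y'$ holds the remaining coordinates.

**The chain.** For matrices $B=(B_1,\dots,B_k)$, let $\mathsf E(B)$ be the symmetric block matrix with block $(j,j-1)$ equal to $B_j$, block $(j-1,j)$ equal to $B_j^\top$, and zeros elsewhere. Then $\|\mathsf E(B)\|\le2\max_j\|B_j\|$. Put

$$\lambda=(k+2)^2,\qquad H_0=\lambda\big(2I-\mathsf E(U)\big).$$

Conjugation by $\operatorname{diag}(I,U_1,U_2U_1,\dots)$ turns $H_0$ into $\lambda L\otimes I$, where $L=\operatorname{tridiag}(-1,2,-1)$ has order $k+1$. The least eigenvalue of $L$ is $4\sin^2\frac{\pi}{2(k+2)}\ge4/\lambda$, and the off-diagonal corner entry of $L^{-1}$ is $1/(k+2)$. Thus

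$$4I\preceq H_0\preceq4\lambda I,\qquad(H_0^{-1})_{k0}=(k+2)^{-3}\,U_k\cdots U_1.\tag{10}$$

**The clock.** Let $\rho=\beta/(2\sqrt h)$. For $t\in[T]$ and $i\in[h]$, set $\rho_{t,i}=\rho(1+\beta\epsilon_{t,i})$, where $\epsilon_{t,i}$ is the $i$th binary digit of $t-1$. Define the disjoint sets

$$\mathcal V_t=\{(0,u,0):\ |u_i|=\rho_{t,i}\text{ for all }i\}.$$

Every point of $\mathcal V_t$ has norm at most $\beta$.

Fix a smooth $\psi:\mathbb R\to[0,1]$ supported in $[-1/3,1/3]$ with $\psi(0)=1$. Fix a smooth $\psi_0$ equal to $1$ on $[0,1]$ and to $0$ on $[4,\infty)$. Put

$$\varphi_t(u)=\prod_{i=1}^h\psi\Big(\frac{|u_i|-\rho_{t,i}}{\rho\beta}\Big),\qquad\Gamma(y,u)=-\frac\lambda2\sum_{t=1}^T\varphi_t(u)\,\psi_0(\|y\|^2)\,y^\top\mathsf E(A_{\cdot,t}-U)\,y.$$

The $\varphi_t$ are smooth, have disjoint supports, and vanish near $u=0$. Moreover, $\varphi_t=1$ on $\mathcal V_t$. Their derivatives of order at most three have norm at most $Ch^{3/2}(\rho\beta)^{-3}=8Ch^3\beta^{-6}$. The factor that depends on $y$ has derivatives of order at most three bounded by $C\eta$. Since $\lambda\le\kappa$, a small enough $c_0$ gives $\|\nabla^2\Gamma\|\le1$ and $\|\nabla^3\Gamma\|\le1$ everywhere.

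**The objectives.** Let $\Pi$ select the first $d_x$ coordinates of $\mathbb R^m$, and let $\alpha=10(k+2)^{3/2}$. Define

$$g=\tfrac12y^\top H_0y+\|u\|^2+\|y'\|^2-\alpha\langle x,\Pi y_k\rangle+\Gamma(y,u),\qquad f=\tfrac12\|x\|^2+\alpha\langle e_1,y_0\rangle.$$

The function $g(x,\cdot)$ is $1$-strongly convex. All the other constants in Assumption 3.1 are $O(k^2)$, and hence at most $\kappa$ when $\kappa\ge\kappa_0$.

At $x=0$ and $Y=(0,u,0)$, we have $\nabla_Yg=2Y$. Therefore $Y^\star(0)=0$. The Hessian there is $H_0\oplus2I$, so (2) and (10) give property 1. On $\mathcal V_t$, the Hessian is $\lambda(2I-\mathsf E(A_{\cdot,t}))\oplus2I$.

**The oracles.** All oracles are exact except in the following two cases, both at $x=0$ and $Y\in\mathcal V_t$.

- The Hessian oracle draws $j$ uniformly from $[k]$ and returns $\lambda\big(2I-k\,\mathsf E(0,\dots,A_{j,t},\dots,0)\big)\oplus2I$. This is unbiased and has norm $O(k^3)\le\kappa$.
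- If $t<T$, the gradient oracle draws $Y^+\in\mathcal V_{t+1}$ with mean $(1-2\beta)Y$ and returns $(Y-Y^+)/\beta$. Such a draw exists, with independent signs in the clock coordinates, because $(1-2\beta)\rho_{t,i}\le\rho\le\rho_{t+1,i}$. The returned vector has mean $2Y$ and variance at most $\mathbb E\|Y^+\|^2/\beta^2\le1$.

The point $Y$ determines $t$, so both oracles are fixed functions of the query point and a seed. Start at a fixed $Y^1\in\mathcal V_1$. Then (3) holds, and $Y^t\in\mathcal V_t$ for all $t\le T$. Properties 2 and 3 follow. □

### B.4 Proof of Theorem 3.1(a), (b) and Corollary 4.2

Suppose that a tracker succeeds in $T_0$ steps. Since $\kappa\le\omega$, we may assume $T_0\le\omega^{\log\omega}$. Add idle steps to reach $T=2^h\le2T_0$, with $1\le h\le1+\log^2\omega$. Set

$$k=\lfloor\kappa^{1/4}\rfloor,\qquad m=\lfloor d/(4k)\rfloor,\qquad\nu=\frac{\eta}{3\sqrt{h+1}}.$$

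All the estimates below hold once $\kappa_0$ is large, because $d\ge\omega\ge\kappa_0^{100}$. In particular, $(k+1)m+h\le d$, $m\ge\sqrt\omega$, and $1/\omega\le S/m\le8k/\omega$.

Each $A_{j,t}-U_j$ in (4) has the law of $(\eta/3)G$. By (6), the hypothesis of Lemma 3.3 fails with probability at most $kTe^{-m/2}\le0.005$. By properties 2 and 3 of that lemma, a reader can simulate the tracker, using its tape for all inputs other than $\hat H^t$. Write $v=U_k\cdots U_1e_1$. For any law of the layers, the simulated output satisfies

$$\mathbb P\big(\|\hat D/100-\Pi v\|>0.01\big)\le\tfrac13+0.005.\tag{11}$$

Our readers will use at most $2S$ bits. With $2S$ in place of $S$ in (5), the hypothesis $\kappa/\beta\le\omega^{1/100}$ gives

$$2\vartheta\le C(\kappa/\beta)^{12}(h+1)^{10}\omega^{-1/2}\le\omega^{-1/4},\qquad\nu^{-1}\le\omega^{1/8}.$$

Also $\log(k-1)\ge\frac15\log\kappa$. Hence

$$\vartheta^{\log k}\le(2\vartheta)^{\log(k-1)}\le\omega^{-(\log\kappa)/20}.\tag{12}$$

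**(a)** Take $d_x=m$ and independent Haar layers. The reader picks a uniformly random set $\mathcal I\subseteq[m]$ of size $S$. It stores the sign $\sigma_i\in\{\pm1\}$ of $\hat D_i$ for each $i\in\mathcal I$, and outputs $F=S^{-1/2}\sum_{i\in\mathcal I}\sigma_ie_i$. For every $i\in[m]$,

$$\sigma_iv_i\ge|v_i|-2\min\{|v_i|,\ |v_i-\hat D_i/100|\}.$$

The vector $v$ is uniform on the sphere, so $\mathbb E\sum_i|v_i|\ge\sqrt{2m/\pi}$. Together with (11) and Cauchy–Schwarz, this gives

$$\mathbb E\langle F,v\rangle=\frac{\sqrt S}m\,\mathbb E\sum_{i=1}^m\sigma_iv_i\ge\sqrt{\frac Sm}\Big(\sqrt{\frac2\pi}-0.02-\frac23-0.01\Big)\ge\frac{0.1}{\sqrt\omega}.$$

Lemma 3.1 and (12) yield $T_0\ge\omega^{(\log\kappa)/20-1}\ge\omega^{(\log\kappa)/30}$.

**(b)** Take $d_x=1$, the laws $\mathbb P_\pm$, and $F=\mathbf 1[\hat D>0]$. By (11), $\mathbb E_+F-\mathbb E_-F\ge0.3$. Lemma 3.2 and (12) give

$$0.3\le52\,d\,T_0\,\omega^{1/8-(\log\kappa)/20},$$

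which implies the claim.

In the instances used for (b), the hypergradient is $a^\top H^{-1}b$ for two fixed vectors of norm $\alpha\le\kappa$. The Hessian samples are independent, and $\|\mathbb E\hat H^t-H\|\le2\lambda\eta\le\beta$. The same argument therefore proves Corollary 4.2. □

## C Proof of the Upper Bound

Assume $\kappa\ge\kappa_0$ and $\beta\le\kappa^{-7}$, and write $Y^\star=Y^\star(x)$. Strong convexity gives

$$\mathbb E\|Y^{t+1}-Y^\star\|^2\le(1-2\beta+\beta^2\kappa^2)\,\mathbb E\|Y^t-Y^\star\|^2+\beta^2.$$

By induction, $\mathbb E\|Y^t-Y^\star\|^2\le\beta$ for all $t$.

Let $N=\lceil\kappa\ln(8\kappa^2)\rceil$, and define

$$D_N:=\kappa\Big[\frac{f_x}\kappa-\sum_{s=0}^{N-1}\frac J\kappa\Big(I-\frac H\kappa\Big)^s\frac{f_y}\kappa\Big].\tag{13}$$

Then $\|D_N-\nabla\Phi(x)\|\le\kappa^2e^{-N/\kappa}\le1/8$.

The bracket in (13) is a signed sum of $N+1$ products. Identify a column $a$ with the matrix $ae_1^\top$, and pad every factor with zeros to order $Wr$, where $r=\lceil d/W\rceil$. Add identity factors until each product has $2^\ell$ factors, where $\ell=\lceil\log(N+1)\rceil$. Each product is then applied to $e_1$.

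Every sampled factor has norm at most $2$. Given the trajectory $(Y^t)$, samples from different steps are independent. The conditional mean of a factor at step $t$ has norm at most $1$, and it lies within $\|Y^t-Y^\star\|$ of the exact factor.

**Lemma C.1 (Moments of Algorithm 1).** *Fix a list $\mathcal F$ of $2^l$ factors with exact product $B^\star$, and fix the starting time of the call. There is a matrix $\bar B$ with $\|\bar B\|\le1$, depending on the trajectory but not on $i,i',z$, such that conditionally on the trajectory*

$$\mathbb E\,\mathsf{Mul}(\mathcal F,i,i',z)=\bar B_{ii'}z,\qquad\sum_{i=1}^W\mathbb E\|\mathsf{Mul}(\mathcal F,i,i',z)\|^2\le4\|z\|^2.$$

*Moreover, $(\mathbb E\|\bar B-B^\star\|^2)^{1/2}\le2^l\sqrt\beta$.*

*Proof.* The case $l=0$ was just checked. For $l>0$, the starting times of all subcalls are deterministic. Let $\bar B_{L,s}$ and $\bar B_{R,s}$ be their matrices in repetition $s$. Averaging over $i''$ gives the mean identity with

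$$\bar B=\frac1{6W}\sum_{s=1}^{6W}\bar B_{L,s}\bar B_{R,s}.$$

This matrix has norm at most $1$. The error of a product of two contractions is at most the sum of their errors, so the bound on $\bar B-B^\star$ doubles at each level.

Apply the induction hypothesis first to the outer subcall and then to the inner one. Before scaling by $1/6$, one repetition has second moment at most $16\|z\|^2/W$, summed over $i$. The repetitions are conditionally independent. The total variance is therefore at most $6W\cdot\frac1{36}\cdot\frac{16}W\|z\|^2=\frac83\|z\|^2$. The squared means sum to at most $\|z\|^2$. □

**Proposition C.1.** *For every $W\ge1$ and $d_x\le d$, some tracker succeeds with $O\big(\kappa\log^2\kappa\cdot\lceil d/W\rceil\log(2W)\big)$ bits and at most $\kappa^5W(12W)^\ell$ steps.*

*Proof.* Divide time into $W$ equal slots, and assign the output blocks to the slots by a uniformly random cyclic shift. In each slot, estimate the assigned block of (13). To do so, average $R=256(N+1)\kappa^2$ calls of Algorithm 1 for each product, and then write the block. This takes $W(N+1)R(12W)^\ell\le\kappa^5W(12W)^\ell$ steps.

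Each slot receives a uniformly random block. The total mean-square error relative to $D_N$ is therefore the average, over slots, of the error summed over all $W$ possible blocks. By Lemma C.1, the variance part of each such sum is at most $4(N+1)\kappa^2/R=1/64$. The bias part is at most $\big((N+1)\kappa2^\ell\big)^2\beta\le1/64$. By Markov's inequality, the error exceeds $1/2$ with probability at most $1/8$.

It remains to count bits. Fix all random choices. An exact call at level $l$ is a linear map of norm at most $\Lambda_l$, where $\Lambda_0=2$ and $\Lambda_{l+1}=W\Lambda_l^2$. Thus $W\Lambda_l=(2W)^{2^l}$.

Round every stored vector to the grid $\delta r^{-1/2}\mathbb Z^r$, which moves it by at most $\delta$. On any input, the rounded call differs from the exact call by at most $\Delta_l$, where

$$\Delta_0=\delta,\qquad\Delta_{l+1}=W(1+\Lambda_l)\Delta_l+6W\delta.$$

Hence $\Delta_\ell\le(2W)^{O(2^\ell)}\delta$. The final averaging costs only a further factor $\kappa^{O(1)}$. Choosing $\delta=(2W)^{-C2^\ell}$ therefore makes the total rounding error over all blocks at most $1/8$.

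All stored vectors have norm at most $(2W)^{O(2^\ell)}$. By a volume count, each takes $O(r2^\ell\log(2W))$ bits. Only $O(\ell)$ vectors are stored at once. The indices are determined by the time and the tape, and $\ell2^\ell=O(\kappa\log^2\kappa)$. The sampling, rounding and truncation errors sum to less than $1$ with probability at least $7/8$. □

*Proof of Theorem 3.1(c).* Take $W=\lceil\omega^2\rceil$. The memory is at most $C\kappa\log^2\kappa\,(S/\omega+1)\log\omega\le S$. For $\kappa\ge\kappa_0$, we have $\ell\le1.5\log\kappa$ and $12W\le\omega^{2.1}$. The number of steps is therefore at most $\omega^{4\log\kappa}$. □

## D Proof of Proposition 4.1

The quantities $H,J,f_x,f_y$ in (2) have at most $4d^2$ entries, each of size at most $d$. Put $w=d^{-10}$. Since $H\succeq I$, changing each entry by at most $w$ changes (2) by $O(d^{-7})$.

Given entries in $w\mathbb Z$, formula (2) can be evaluated to within $1/2$ in polynomial time. If $\mathsf L=\mathsf P$, a deterministic machine does this with $O(\log d)$ bits and $R=d^{O(1)}$ reads of its input.

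Draw $\sigma$ uniformly from $[0,1]$ on the tape, and define $[z]_\sigma=w\lfloor z/w+\sigma\rfloor$. The tracker simulates the machine on the input whose entries are $[z]_\sigma$. For each read of an entry $z$, it averages that entry over the next $M$ steps, with arithmetic error at most $1/M$. It passes $[\hat z]_\sigma$ to the machine, where $\hat z$ is the average.

The bound $\mathbb E\|Y^t-Y^\star\|^2\le\beta$ from Appendix C needs only $\beta\le\kappa^{-2}$. Hence, for each fixed entry and each block of $M$ steps,

$$\mathbb P\big([\hat z]_\sigma\ne[z]_\sigma\big)\le\frac{\mathbb E|\hat z-z|}w\le d^{10}\Big(d\sqrt\beta+\frac{d+1}{\sqrt M}\Big).$$

Take a union bound over all $4d^2R$ pairs of an entry and a block. If $M$ and $1/\beta$ are at least a sufficiently large power of $d$, every read is correct with probability at least $2/3$. With $M$ equal to that power, the simulation uses $O(\log d)$ bits and $RM=d^{O(1)}$ steps. □
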